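\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\vx{\mathbf{x}} \def\vw{\mathbf{w}} \def\vp{\mathbf{p}}
\def\ve{\mathbf{e}} \def\vq{\mathbf{q}} \def\vz{\mathbf{z}}
\def\vP{\mathbf{P}} \def\vH{\mathbf{H}} \def\vG{\mathbf{G}}
\def\bxi{\boldsymbol{\xi}} \def\bnu{\boldsymbol{\nu}}
\def\bzeta{\boldsymbol{\zeta}} \def\btheta{\boldsymbol{\theta}}
\def\e{\varepsilon} \def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\ones{\mathbf{1}} \def\calF{\mathcal{F}} \def\calK{\mathcal{K}} \def\calN{\mathcal{N}}

\title{An Exact Criterion for Distributed Global Optimization\\ by Annealing over Doubly Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
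Distributed annealing, i.e., distributed stochastic gradient descent with slowly decaying Gaussian noise, is known to find global minima over fixed or i.i.d.\ graphs. This paper gives a necessary and sufficient condition on the network. The network may be any random sequence of doubly stochastic matrices that is independent of the annealing noise and has diagonal entries bounded away from zero. The objectives are defined on $\R^d$, $d\ge2$, have Lipschitz gradients, and satisfy a growth condition and a finiteness condition on the critical set. Measure time by the sum of the step sizes, and let $T$ be the temperature and $c$ the cooling constant. We show that the algorithm converges in probability to the global minima of every such objective of critical depth less than $c$ if and only if, for every $D<c$, the probability of a communication outage of any fixed length during the last $e^{D/T}$ units of time tends to zero. Equivalently, noise-free distributed gradient descent must stay accurate on one quadratic problem throughout that period. The sufficiency part also holds for adversarial networks and comes with an error bound. In particular, every network of the above kind that solves the quadratic problem admits a cooling schedule that solves all of our nonconvex problems with dissipative local objectives.
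\end{abstract}

\section{Introduction}
Consider $N\ge2$ agents that wish to find a global minimizer of a nonconvex function
\begin{equation}\label{eq:U}
U(x)=\sum_{n=1}^N U_n(x),
\end{equation}
where $U_n:\R^d\to\R$ is known only to agent $n$. In sensor networks and distributed learning, links fail in bursts and are switched off to save energy. It is therefore important to know how much connectivity global optimization requires.

In the centralized setting, global minima can be found by adding slowly decaying Gaussian noise to gradient descent \cite{chiang,kushner,gelfand}. The admissible speed of cooling is governed by the depth $d^*$ of the deepest well that contains no global minimizer \cite{hajek,hwang}, and rates of convergence are known \cite{marquez,pelletier}. We study the distributed version of this method,
\begin{equation}\label{eq:update}
\vx_n(t+1)=\sum_{n'=1}^N W_t(n,n')\,\vx_{n'}(t)-\alpha_t\big(\nabla U_n(\vx_n(t))+\bxi_n(t)\big)+\gamma_t\vw_n(t),
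\end{equation}
where $W_t$ is an averaging matrix, $\bxi_n(t)$ is gradient noise and $\vw_n(t)$ is standard Gaussian.

The algorithm was introduced by Swenson, Kar, Poor and Moura \cite{skpm} (see also \cite{skpm2,survey}). They took $W_t=I-\beta_tL_t$, with i.i.d.\ graph Laplacians $L_t$ that are connected in the mean, $\alpha_t\propto1/t$, and $\beta_t\propto t^{-\tau_\beta}$ with $\tau_\beta<1/2$. They assumed that the gradients of the $U_n$ differ by bounded amounts. Swenson, Sridhar and Poor \cite{ssp} replaced this assumption by a radial condition on each $\nabla U_n$. They worked with a fixed graph and remarked that their analysis extends to time-varying graphs. Both papers show that the disagreement between agents decays polynomially and then invoke the centralized theorem of \cite{gelfand}.

Much weaker forms of connectivity have been studied for other tasks. Consensus is governed by the flows across the cuts of the network \cite{touri,bajovic}. Convergence to critical points is possible with a vanishing rate of communication \cite{bfh}, and sparse Poisson communication is analyzed for quadratic problems in \cite{weber}. Time-varying directed graphs are treated in \cite{tatarenko} for local minima and in \cite{kolesov} for sampling. To our knowledge, no necessary and sufficient condition on the network has been published for global optimization by \eqref{eq:update}.

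Our starting point is that the radial condition of \cite{ssp} controls the growth of the iterates without any connectivity. This makes it possible to study all networks at once. Measure time by the sum of the step sizes, and call a period of time an \emph{outage} if the total weight sent across some cut during that period is less than one. Let $T_t=\gamma_t^2/(2\alpha_t)$ be the temperature. Under the assumptions of Section~\ref{sec:main}, we prove two statements.
\begin{itemize}
\item Let $D>d^*$. Unless an outage of a certain fixed length has occurred in the last $e^{D/T_t}$ units of time, the agents are near a common global minimizer with probability tending to one (Theorem~\ref{thm:suff}).
\item For every outage length and every $D$ there is an objective, with $d^*$ only slightly larger than $D$, for which a single such outage in the last $e^{D/T_t}$ units of time causes failure, whatever the network does before or afterwards (Theorem~\ref{thm:nec}).
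\end{itemize}
Thus, in the worst case, the algorithm remembers an outage for the Arrhenius time $e^{(d^*+o(1))/T_t}$. The two statements yield an exact criterion on the network, which can be tested on a single quadratic problem (Theorem~\ref{thm:main}). For example, with the step sizes and cooling of \cite{skpm,ssp}, every stationary ergodic network in our class that is connected in the mean satisfies the criterion. With larger step sizes, connectivity in the mean is no longer enough.

The results have the following limits. The matrices $W_t$ must be doubly stochastic. We assume a finiteness condition on the critical set of $U$ that is not assumed in \cite{skpm,ssp}, although we do not need their angle condition. We prove convergence to the set of global minimizers and do not identify a limit law on that set. Necessity concerns the whole class of objectives, in dimension $d\ge2$; a particular objective may tolerate outages.

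Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:analysis} contains the proofs of the theorems.

\section{Assumptions and Main Result}\label{sec:main}
We call a function $f$ \emph{dissipative} if $\liminf_{\|x\|\to\infty}\langle x,\nabla f(x)\rangle/\|x\|^2>0$. The first two assumptions concern the objectives.

\begin{assumption}\label{a:local}
Each $U_n$ has a $K$-Lipschitz gradient, and $\langle x,\nabla U_n(x)\rangle\ge0$ when $\|x\|$ is large.
\end{assumption}

\begin{assumption}\label{a:sum}
$U$ is dissipative and $\min U=0$. Its critical set is a finite union of disjoint compact sets $\calK_1,\dots,\calK_m$. Any two points of $\calK_i$ are joined by a path in $\calK_i$ whose length is bounded by a constant.
\end{assumption}

The condition on the critical set is a form of the standard one in \cite[Ch.~6]{fw}. It holds if the critical set is finite, or is a finite union of disjoint compact manifolds. Let $S=\{U=0\}$, and let $\Delta\in(0,\infty]$ be the smallest positive critical value of $U$. The \emph{critical depth} is
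$$
d^*=\sup_{x}\ \inf_{\varphi}\ \big[\max U(\varphi)-U(x)\big],
$$
where $\varphi$ ranges over continuous paths from $x$ to $S$.

The remaining assumptions concern the process \eqref{eq:update}. Let $\{\calF_t\}$ be a filtration, and let $\vx_t,\bxi_t,\vw_t\in\R^{Nd}$ stack the vectors of the agents. An $N\times N$ matrix $W$ acts on $\R^{Nd}$ as $W\otimes I_d$.

\begin{assumption}\label{a:net}
$W_t$ is $\calF_t$-measurable and doubly stochastic, and $W_t(n,n)\ge\omega$ for a constant $\omega\in(0,1)$.\footnote{For $W_t=I-\beta_tL_t$ with $\beta_t\to0$, this holds from some iteration on. The earlier iterations only change the initial state.}
\end{assumption}

\begin{assumption}\label{a:noise}
$\vx_1$ is $\calF_1$-measurable and square integrable. The vectors $\bxi_t$ and $\vw_t$ are $\calF_{t+1}$-measurable, $\E(\bxi_t|\calF_t)=0$, $\E(\|\bxi_t\|^2|\calF_t)\le B$, and $\vw_t$ is standard Gaussian and independent of $\calF_t$.
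\end{assumption}

\begin{assumption}\label{a:weights}
The weights are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The time $s_t=\sum_{k<t}\alpha_k$ and the temperature $T_t=\gamma_t^2/(2\alpha_t)$ satisfy
\begin{itemize}
\item[(i)] $T_t\to0$, and $T_k/T_t\to1$ uniformly over $s_t/2\le s_k\le s_t$;
\item[(ii)] $c:=\liminf_t T_t\log s_t\in(0,\infty]$;
\item[(iii)] $T_t\log\log s_t\to0$.
\end{itemize}
\end{assumption}

The weights $\alpha_t=c_\alpha/t$ and $\gamma_t^2=c_\gamma^2/(t\log\log t)$ of \cite{skpm,ssp} satisfy Assumption~\ref{a:weights} with $c=c_\gamma^2/(2c_\alpha)$. Part (iii) is used only in Lemma~\ref{l:growth}. It can be omitted from all three theorems if we consider only objectives for which every $U_n$ is dissipative.

Assumption~\ref{a:net} requires no connectivity, and it allows an adversary to choose $W_t$ after seeing the iterates. We call the network \emph{exogenous} if the whole sequence $\{W_t\}$ is $\calF_1$-measurable. Any network that is independent of the noise can be modeled in this way.

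\subsection{Main Convergence Result}
A \emph{cut} is a nonempty proper subset $A$ of the agents. Its flow at iteration $k$ is
$$
f_k(A)=\sum_{n\in A,\ n'\notin A}W_k(n,n').
$$
Double stochasticity gives $f_k(A)=f_k(A^c)$. An interval of iterations $[k,k')$ has \emph{length} $s_{k'}-s_k$. It is an \emph{$\ell$-outage} if its length is at least $\ell$ and $\sum_{k\le j<k'}f_j(A)<1$ for some cut $A$.

For $D\in(0,c)$, let $t_D$ be the smallest $k$ with $s_t-s_k\le e^{D/T_t}$. We call $[t_D,t]$ the \emph{$D$-window}, and we define the event
$$
O_t(\ell,D)=\{\text{there is an $\ell$-outage $[k,k')$ with $t_D\le k<k'\le t$}\}.
$$
Finally, let $\btheta=(1,0,\dots,0)^\top-\ones/N\in\R^N$ and define
\begin{equation}\label{eq:test}
\vp_{t+1}=W_t\vp_t-\alpha_t(\vp_t-\btheta),\qquad \vp_1=0.
\end{equation}
This is \eqref{eq:update} without noise for the scalar quadratics $\frac12(p-\theta_n)^2$, whose sum is minimized at $0$. Once $\alpha_t\le\omega$, the matrix $W_t-\alpha_tI$ is nonnegative with row sums $1-\alpha_t$. Hence $\vp_t$ is bounded by a deterministic constant.

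\begin{theorem}\label{thm:main}
Let $d\ge2$. Fix an exogenous network and weights that satisfy Assumptions~\ref{a:net} and~\ref{a:weights}. The following are equivalent.
\begin{itemize}
\item[(a)] Whenever Assumptions~\ref{a:local}, \ref{a:sum} and~\ref{a:noise} hold and $d^*<c$, we have $\operatorname{dist}(\vx_n(t),S)\to0$ in probability for every $n$.
\item[(b)] $\P(O_t(\ell,D))\to0$ for all $\ell>0$ and $D\in(0,c)$.
\item[(c)] $\max_{t_D\le k\le t}\|\vp_k\|\to0$ in probability for all $D\in(0,c)$.
\end{itemize}
\end{theorem}

The theorem rests on the next two results, in which the network need not be exogenous.

\begin{theorem}\label{thm:suff}
Suppose Assumptions~\ref{a:local}--\ref{a:weights} hold, with any $d\ge1$. Let $d^*<D<c$, and let $0<\eta'<\eta\le\Delta$ be real numbers. There are constants $\ell,C>0$, which depend on the network only through $\omega$, such that for all large $t$ the event
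$$
\Big\{\max_nU(\vx_n(t))\ge\eta\ \text{ or }\ \max_{n,n'}\|\vx_n(t)-\vx_{n'}(t)\|\ge\eta\Big\}\setminus O_t(\ell,D)
$$
has probability at most $e^{-\eta'/T_t}+C\sum_{k=t_D}^t\alpha_k^2$.
\end{theorem}

The exponent matches that of the Gibbs measure proportional to $e^{-U/T}$, which gives the set $\{U\ge\eta\}$ mass $e^{-(\eta+o(1))/T}$. For the weights of \cite{skpm,ssp} the bound is $O((\log t)^{-\eta'/c})$. For $\alpha_t=t^{-\tau}$ with $1/2<\tau<1$ and $T_t=c/\log s_t$, it is $O(t^{-(1-\tau)\eta'/c}+t^{1-2\tau})$.

\begin{theorem}\label{thm:nec}
Let $d\ge2$, $\ell>0$ and $0<D<D'$. There are smooth dissipative functions $U_1,\dots,U_N$, depending only on $N,d,\omega,\ell,D,D'$, with the following properties. They satisfy Assumptions~\ref{a:local}--\ref{a:sum}, their sum has three critical points, and $D<d^*<D'$. Whenever Assumptions~\ref{a:net}--\ref{a:weights} hold with $\bxi_t\equiv0$ and $c\ge D'$,
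$$
\P\Big(O_t(\ell,D)\cap\big\{\max_nU(\vx_n(t))<\Delta\big\}\Big)\to0 .
$$
\end{theorem}

The first consequence is that a network that can compute an average can also optimize globally.

\begin{corollary}\label{cor:schedule}
Let $d\ge2$. Fix an exogenous network satisfying Assumption~\ref{a:net}, and positive step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\vp_t\to0$ in probability.
\item[(b)] There is a sequence $\{\gamma_t\}$ satisfying Assumption~\ref{a:weights}(i)--(ii) such that all agents converge in probability to $S$ whenever Assumptions~\ref{a:local}, \ref{a:sum} and~\ref{a:noise} hold and every $U_n$ is dissipative, whatever the value of $d^*$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). Assume (a). We have $\|\vp_{k+1}\|\le\|\vp_k\|+C\alpha_k$. Applying (a) on a fine finite grid of times therefore gives $\max_{0\le s_t-s_k\le M}\|\vp_k\|\to0$ in probability for each fixed $M$. By a diagonal argument, the same holds for some sequence $M=M_t\to\infty$. For large $t$ put $T_t=1/g(\log s_t)$, where $g$ is positive, concave and increases to infinity so slowly that $g(\log s_t)=o(\log\min(M_t,s_t))$. Then Assumption~\ref{a:weights}(i)--(ii) holds with $c=\infty$, and $e^{D/T_t}\le M_t$ eventually for every $D$. Thus Theorem~\ref{thm:main}(c) holds.
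\end{proof}

The criterion is easy to evaluate in standard models.

\begin{corollary}\label{cor:examples}
Let $\alpha_t=c_\alpha t^{-\tau}$ with $\tau\in(1/2,1]$, and let $T_t\sim c/\log s_t$ with $0<c<\infty$. Consider exogenous networks satisfying Assumption~\ref{a:net}, and let $W$ be a fixed irreducible matrix.
\begin{itemize}
\item[(i)] Let $W_t=W$ at deterministic iterations $t_1<t_2<\cdots$ and $W_t=I$ otherwise. The conditions of Theorem~\ref{thm:main} hold if and only if $t_{j+1}-t_j=o(t_j^\tau)$.
\item[(ii)] If $\tau=1$ and $\{W_t\}$ is stationary and ergodic with $\E W_1$ irreducible, the conditions hold.
\item[(iii)] Independently for each $t$, let $W_t$ be drawn with probability $\pi_t$ from a fixed law with irreducible mean, and let $W_t=I$ otherwise. Suppose $\pi_t/(\alpha_t\log s_t)\to\vartheta\in[0,\infty]$. The conditions hold if and only if $\vartheta=\infty$.
\item[(iv)] Let the gaps in (i) be i.i.d.\ with $\P(t_{j+1}-t_j>u)\asymp u^{-\nu}$, where $\nu>1$. The conditions hold if and only if $\tau\nu\ge1$.
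\end{itemize}
\end{corollary}
\begin{proof}
(i) The stated condition is equivalent to $s_{t_{j+1}}-s_{t_j}\to0$. This holds exactly when, for every $\ell$, no $\ell$-outage starts after some finite iteration.

(ii) An $\ell$-outage $[k,k')$ has $k'\ge(1+\ell/c_\alpha)k$. By the ergodic theorem, $k^{-1}\sum_{j<k}f_j(A)\to\E f_1(A)>0$ a.s.\ for every cut. So a.s.\ no $\ell$-outage starts after some finite iteration.

(iii) Let $\vartheta=\infty$. Divide the window into $O(s_t)$ intervals with lengths in $[\ell/4,\ell/2]$. Every $\ell$-outage contains one of them. On each interval, for a constant $a>0$,
$$
\P\Big(\sum f_j(A)<1\Big)\le e\prod\E e^{-f_j(A)}\le e^{1-a\sum\pi_j}=o(1/s_t).
$$
If $\vartheta<\infty$, an interval with length in $[\ell,2\ell]$ has no communication with probability at least $s_t^{-4(\vartheta+1)\ell}$. The window contains $s_t^{D/c+o(1)}$ disjoint such intervals. Hence $\P(O_t(\ell,D))\to1$ for small $\ell$.

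(iv) If $\tau=1$, the condition in (i) holds a.s.\ by the law of large numbers. If $\tau<1$, the window has $n_t=t^{\tau+(1-\tau)D/c+o(1)}=o(t)$ iterations. An outage contains boundedly many of the $t_j$, so it contains a silent stretch of $\e t^\tau$ iterations for some fixed $\e>0$. The wait for the first $t_j$ in the window exceeds $u$ with probability $O(u^{1-\nu})$. Thus
$$
\P(O_t(\ell,D))=O(t^{\tau(1-\nu)}+n_tt^{-\tau\nu}),
$$
which tends to zero if $\tau\nu\ge1$. If $\tau\nu<1$, take $D$ so close to $c$ that $n_tt^{-\tau\nu}\to\infty$. For small $\e>0$, with probability tending to one, the first $\e n_t$ gaps that start in the window also end in it, and one of them contains an $\ell$-outage.
\end{proof}

Thus, when $\alpha_t=c_\alpha/t$, scheduled communication may use any rate that is large compared with $1/t$, whereas independent random communication needs a rate that is large compared with $(\log\log t)/t$.

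\section{Convergence Analysis}\label{sec:analysis}
Under condition (b) of Theorem~\ref{thm:main}, the disagreement between agents may vanish arbitrarily slowly. The theorem of \cite{gelfand}, which requires a polynomially small bias, then does not apply. We instead show that annealing tolerates any sufficiently small adapted bias (Lemma~\ref{l:robust}), and that the absence of outages makes the bias small (Lemma~\ref{l:consensus}). Theorem~\ref{thm:nec} is proved by a construction in Section~\ref{sec:converse}.

Throughout, $t$ is large, $T=T_t$ and $D\in(0,c)$. Since $e^{D/T}=o(s_t)$, we have $t_D\to\infty$, and $\alpha_k\to0$ and $T_k/T\to1$ uniformly on the window. For $h>0$, the \emph{$h$-blocks} are obtained by cutting the window, from the left, into shortest intervals of length at least $h$. Each has length at most $2h$. The last block is truncated at $t$ and may be incomplete. We write $\Pi=I-\ones\ones^\top/N$, and $\nabla\hat U(\vx)$ for the vector that stacks the $\nabla U_n(\vx_n)$. The letter $C$ denotes constants independent of $t$.

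We first recall the Freidlin--Wentzell estimates. The \emph{action} of an absolutely continuous path is $I(\varphi)=\frac14\int\|\dot\varphi+\nabla U(\varphi)\|^2$. Distances between paths are taken in the supremum norm.

\begin{lemma}[{\cite[Ch.~3, \S2 and Ch.~4, \S1]{fw}}]\label{l:fw}
Let $\nabla U$ be Lipschitz, and let $dX=-\nabla U(X)\,du+\sqrt{2T}\,dZ$ on $[0,H]$, where $Z$ is a Brownian motion and $X(0)=x$. Let $\Phi_x(a)$ be the set of paths on $[0,H]$ that start at $x$ and have action at most $a$. Given $r,\e,a_0>0$, the following hold for all small $T$, uniformly in $x$:
\begin{align}
\P(\|X-\varphi\|<r)&\ge e^{-(I(\varphi)+\e)/T},&&\varphi\in\Phi_x(a_0),\label{eq:ldlow}\\
\P(\operatorname{dist}(X,\Phi_x(a))\ge r)&\le e^{-(a-\e)/T},&&0\le a\le a_0.\label{eq:ldup}
\end{align}
\end{lemma}

\subsection{Consensus}
The first lemma uses the sorting argument of \cite{noot}, adapted to weights that may be arbitrarily small (cf.\ \cite{touri}).

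\begin{lemma}\label{l:mix}
There is $\varrho=\varrho(N,\omega)<1$ with the following property. If $\sum_{k\le j<k'}f_j(A)\ge1$ for every cut $A$, then $\|W_{k'-1}\cdots W_k\Pi\|\le\varrho$.
\end{lemma}
\begin{proof}
Let $v_k\in\R^N$ be nonzero and orthogonal to $\ones$, and let $v_{j+1}=W_jv_j$. Put $\sigma=\max v_k-\min v_k$, so that $\|v_k\|^2\le N\sigma^2$. Sorting the entries gives a cut $A$ with $\min_Av_k-\max_{A^c}v_k\ge\sigma/N$.

All $v_j$ have entries in $[\min v_k,\max v_k]$. So step $j$ lowers $\min_Av_j$ and raises $\max_{A^c}v_j$ by at most $\sigma f_j(A)$ each. The gap is therefore at least $\sigma/(2N)$ at every $j$ with $\sum_{k\le i<j}f_i(A)\le1/(4N)$. These steps carry total flow at least $1/(4N)$. At each of them, double stochasticity gives
$$
\|v_j\|^2-\|v_{j+1}\|^2=\sum_n\sum_{i<i'}W_j(n,i)W_j(n,i')\big(v_j(i)-v_j(i')\big)^2\ge\omega f_j(A)\frac{\sigma^2}{4N^2},
$$
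where we kept only the pairs $\{i,i'\}$ that contain $n$. Summing proves the lemma with $\varrho^2=1-\omega/(16N^4)$.
\end{proof}

The next lemma is a version of \cite[Lemma~2]{ssp} for arbitrary networks.

\begin{lemma}\label{l:growth}
For each $a>0$ there are numbers $\Gamma_t$ with $\log\Gamma_t=e^{o(1)/T}$ and $\P(\|\vx_{t_D}\|>\Gamma_t)=O(e^{-a/T})$.
\end{lemma}
\begin{proof}
Write $W_k=\omega I+(1-\omega)W'$ with $W'$ doubly stochastic, and let $g=\nabla\hat U(\vx)$. By convexity,
$$
\|W_k\vx-\alpha_kg\|^2\le(1-\omega)\|\vx\|^2+\omega\|\vx-\alpha_kg/\omega\|^2=\|\vx\|^2-2\alpha_k\langle\vx,g\rangle+\alpha_k^2\|g\|^2/\omega.
$$
Assumption~\ref{a:local} gives $\langle\vx,g\rangle\ge-C$ and $\|g\|\le C(1+\|\vx\|)$. Hence
$$
\E\|\vx_{k+1}\|^2\le(1+C\alpha_k^2)\E\|\vx_k\|^2+C\alpha_k,
$$
and so $\E\|\vx_k\|^2\le C(1+s_k)$. Take $\Gamma_t=s_te^{a/T}$ and use Assumption~\ref{a:weights}(iii). If every $U_n$ is dissipative, the recursion gains a term $-\alpha_k\E\|\vx_k\|^2/C$. The second moments are then bounded, and $\Gamma_t=e^{a/T}$ works without (iii).
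\end{proof}

\begin{lemma}\label{l:noise}
Fix $a,h,\lambda>0$ and put $\kappa=\sqrt{20(a+D)}$. Let $M_k$ be $\calF_k$-measurable with $\|M_k\|\le1$, and consider $\bnu_{k+1}=M_k\bnu_k+\gamma_k\vw_k$. Each of the following holds with probability $1-O(e^{-a/T})$.
\begin{itemize}
\item[(i)] For every $h$-block, the solution started from $0$ at its left endpoint has norm at most $\kappa\sqrt h$ up to and including its right endpoint.
\item[(ii)] If $\|M_k\|\le1-\lambda\alpha_k$, the solution started from $0$ at $t_D$ has norm at most $3\kappa/\sqrt\lambda$ on the window.
\end{itemize}
\end{lemma}
\begin{proof}
On a block that starts at $k_0$ we have $\sum\gamma_k^2\le\sigma^2:=5hT$. Put $v_k=\sigma^2+\sum_{k_0\le j<k}\gamma_j^2\le2\sigma^2$. For a fixed vector $u$, a Gaussian integral gives
$$
\E\Big[v_{k+1}^{-Nd/2}\exp\Big(\frac{\|u+\gamma_k\vw_k\|^2}{2v_{k+1}}\Big)\Big]=v_k^{-Nd/2}\exp\Big(\frac{\|u\|^2}{2v_k}\Big).
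$$
Thus $v_k^{-Nd/2}\exp(\|\bnu_k\|^2/(2v_k))$ is a nonnegative supermartingale. The maximal inequality gives
$$
\P\big(\max\|\bnu_k\|>\kappa\sqrt h\big)\le2^{Nd/2}e^{-\kappa^2h/(4\sigma^2)}=2^{Nd/2}e^{-(a+D)/T}.
$$
There are $O(e^{D/T})$ blocks, which proves (i). For (ii), take $h=1/\lambda$. Each complete block contracts by the factor $e^{-1}$, and $1+(1-e^{-1})^{-1}<3$.
\end{proof}

We now separate out the gradient noise. Let $\bzeta_{t_D}=0$ and $\bzeta_{k+1}=W_k\bzeta_k-\alpha_k\bxi_k$. Write $\vx_k-\bzeta_k=\ones\otimes y_k+\ve_k$, where $\ve_k=\Pi(\vx_k-\bzeta_k)$. Put $h_k=\alpha_k/N$ and $\hat w_k=N^{-1/2}\sum_n\vw_n(k)$. Averaging \eqref{eq:update} gives
\begin{equation}\label{eq:y}
y_{k+1}=y_k-h_k\big(\nabla U(y_k)+\rho_k\big)+\sqrt{2T_kh_k}\,\hat w_k,
\end{equation}
where $\rho_k$ is $\calF_k$-measurable and $\|\rho_k\|\le K\sqrt N\,\|\vx_k-\ones\otimes y_k\|$. Let $t'$ be the smallest $k$ with $s_t-s_k\le\frac12e^{D/T}$.

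\begin{lemma}\label{l:consensus}
For each $a>0$ there is $R$ with the following property. For every $\delta\in(0,1)$ there is $\ell>0$ such that
$$
\|y_k\|\le R\quad\text{and}\quad\|\vx_k-\ones\otimes y_k\|\le2\delta\qquad(t'\le k\le t),
$$
except on $O_t(\ell,D)$ and on an event of probability at most $O(e^{-a/T})+B\delta^{-2}\sum_{k=t_D}^t\alpha_k^2$.
\end{lemma}
\begin{proof}
In this proof $\ell\le1$, and $C$ does not depend on $\ell$ or $\delta$. The process $\|\bzeta_k\|^2+B\sum_{k\le j\le t}\alpha_j^2$ is a nonnegative supermartingale. So we may assume that $\|\bzeta_k\|\le\delta$ on the window.

Let $o_{t_D}=0$ and $o_{k+1}=(1-\alpha_k)o_k+\sqrt{2T_kh_k}\,\hat w_k$. By Lemmas~\ref{l:growth} and~\ref{l:noise} we may also assume that $\|\vx_{t_D}\|\le\Gamma_t$, that $\|o_k\|\le C$, and that Lemma~\ref{l:noise}(i) holds with $M_k=W_k$ and $h=\ell$. The rest of the argument is pathwise.

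Put $v_k=y_k-o_k$. By \eqref{eq:y}, $v_{k+1}$ differs from $v_k-h_k\nabla U(v_k)$ by at most $C\alpha_k(1+\|\ve_k\|)$. Since $U$ is dissipative, there is $c_1>0$ with
\begin{equation}\label{eq:v}
\|v_{k+1}\|\le(1-c_1\alpha_k)\|v_k\|+C\alpha_k(1+\|\ve_k\|).
\end{equation}
Moreover, $\ve_{k+1}=W_k\ve_k-\alpha_k\Pi\nabla\hat U(\vx_k)+\gamma_k\Pi\vw_k$. On an $\ell$-block that starts at $k_0$, this gives
\begin{equation}\label{eq:e}
\|\ve_k\|\le\|W_{k-1}\cdots W_{k_0}\ve_{k_0}\|+C\sum_{k_0\le j<k}\alpha_j\big(1+\|v_j\|+\|\ve_j\|\big)+C\sqrt\ell.
\end{equation}
Let $Y,E$ be the values of $\|v_k\|,\|\ve_k\|$ at the left endpoint, and let $Y',E'$ be the values at the right endpoint. By Gronwall's inequality, $\|v_k\|+\|\ve_k\|\le C(1+Y+E)$ on the block. Inserting this in \eqref{eq:e} gives $\|\ve_k\|\le E+C\ell(Y+E)+C\sqrt\ell$ on the block.

Outside $O_t(\ell,D)$, Lemma~\ref{l:mix} applies to every complete block. Hence \eqref{eq:v} and \eqref{eq:e} yield
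$$
E'\le\varrho E+C\ell(Y+E)+C\sqrt\ell,\qquad Y'\le e^{-c_1\ell}Y+C\ell(1+E+\ell Y).
$$
For small $\ell$, it follows that
$$
Y'+\sqrt\ell E'\le(1-c_1\ell/2)\big(Y+\sqrt\ell E\big)+C\ell.
$$
Since $\log\Gamma_t=o(e^{D/T})$, we get $Y+\sqrt\ell E\le C$ after the first quarter of the window. From then on $E'\le\varrho E+C\sqrt\ell$, so $E\le C\sqrt\ell$ after a further number of blocks that does not depend on $t$. The bounds within blocks now give $\|y_k\|\le C$ and $\|\ve_k\|\le C\sqrt\ell$ on $[t',t]$. Choose $\ell$ with $C\sqrt\ell\le\delta$.
\end{proof}

\subsection{Annealing with an Adapted Bias}
The next proof uses the embedded chain of \cite[Ch.~6]{fw}. Here that chain is neither Markov nor reversible, and we need its law at a prescribed time. We handle both points with a reweighted hitting time.

\begin{lemma}\label{l:robust}
Let $d^*<D<c$, let $0<\eta'<\eta\le\Delta$ be real numbers, and let $R>0$. There is $\delta_0>0$ such that the following holds for all large $t$. Every adapted solution of \eqref{eq:y} on $[t',t]$ with $\|y_{t'}\|\le R$ and $\|\rho_k\|\le\delta_0$ satisfies $\P(U(y_t)\ge\eta)\le e^{-\eta'/T}$.
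\end{lemma}
\begin{proof}
In this proof step $k$ takes time $h_k$, so $[t',t]$ lasts $L\sim e^{D/T}/(2N)$. We interpolate $y$ as a piecewise constant path. We continue it beyond $t$ with $\rho_k=0$ and $T_k=T$. Enlarge $R$ so that the open ball of radius $R$ contains the critical set, and fix a small $\e>0$.

\emph{Step 1: large deviations.} Fix $H,r,a_0$. We claim that if $\delta_0$ is small and $t$ is large, then \eqref{eq:ldlow}--\eqref{eq:ldup} hold for the path of $y$ after any stopping time $\sigma\ge t'$ with $\|y_\sigma\|\le R$, conditionally on $\calF_\sigma$.

To see this, realize the variables $\sqrt{h_k}\,\hat w_k$, $k\ge\sigma$, as increments of a Brownian motion $Z$, and start $X$ at $y_\sigma$. By Gronwall's inequality, the distance between $y$ and $X$ on $[0,H]$ is at most a constant times
$$
\delta_0+\max_{|u-u'|\le\bar h}\|X(u)-X(u')\|+\max_k\Big\|\sum_{\sigma\le j<k}\big(\sqrt{T_j}-\sqrt T\big)\sqrt{h_j}\,\hat w_j\Big\|.
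$$
Here $\bar h=\sup_{k\ge t'}h_k$, and both maxima are restricted to the horizon $H$. Since $\bar h\to0$ and $T_j/T\to1$, Gaussian tail bounds show that each of the last two terms exceeds any fixed positive number with probability at most $e^{-(a_0+1)/T}$ for large $t$. The claim follows from Lemma~\ref{l:fw}, applied with $r/2$ and $\e/2$.

\emph{Step 2: the quasipotential.} Let $V(x,x')$ be the infimum of the action over paths of any duration from $x$ to $x'$. It satisfies the triangle inequality, and $V(x,x')\le C\|x-x'\|$ on bounded sets. Expanding the square gives
\begin{equation}\label{eq:action}
I(\varphi)=\frac14\int\big(\|\dot\varphi\|^2+\|\nabla U(\varphi)\|^2\big)+\frac12\big(U(x')-U(x)\big).
\end{equation}
Thus $U(x)+V(x,x')$ is symmetric in $x$ and $x'$, and in particular $V(x,x')\ge U(x')-U(x)$. Moving slowly inside $\calK_i$ shows that $V=0$ on $\calK_i\times\calK_i$. Hence $E_i=U(\calK_i)$ and $V_{ii'}=V(\calK_i,\calK_{i'})$ are well defined. Let $G=\{i:E_i=0\}$.

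Every $i$ is joined to $G$ by a sequence $i=i_0,i_1,\dots$ with
\begin{equation}\label{eq:chain}
E_{i_l}+V_{i_li_{l+1}}\le E_i+d^*+\e.
\end{equation}
Indeed, take a path from $\calK_i$ to $S$ on which $U\le E_i+d^*+\e/2$. Choose finitely many points $x_l$ along it, including its ends, with $V(x_l,x_{l+1})\le\e/2$. The gradient flow from $x_l$ approaches one set $\calK_{i_l}$, so $V(x_l,\calK_{i_l})=0$. By symmetry, $E_{i_l}+V(\calK_{i_l},x_l)=U(x_l)$. The triangle inequality gives \eqref{eq:chain}.

\emph{Step 3: the embedded chain.} Choose $r$ so small that the following hold.
\begin{itemize}
\item The $3r$-neighborhoods of the $\calK_i$ are disjoint and lie in the ball of radius $R$.
\item A unit-speed segment of length at most $3r$ in that ball has action at most $\e$.
\item $U<\eta$ within distance $r$ of $\{U\le\eta-\e\}$.
\end{itemize}
Let $\calN_i$ be the $2r$-neighborhood of $\calK_i$. By Assumption~\ref{a:sum} there is $M\ge1$ such that, for all $i$ and $i'$, each point of $\calN_i$ is joined to $\calK_{i'}$ by a path of duration at most $M$ and action at most $V_{ii'}+2\e$.

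Let $\sigma_0$ be the first $k\ge t'$ with $y_k\in\bigcup\calN_i$. Let $\sigma_{j+1}$ be the first such $k$ that comes at least time $M$ after $\sigma_j$. Define $\iota_j$ by $y_{\sigma_j}\in\calN_{\iota_j}$. If one of these steps takes longer than $H$, we \emph{kill} the chain and set $\iota_j=\dagger$ from then on.

If a step is killed, every path within distance $r$ of $y$ stays at distance at least $r$ from the critical set during $[M+1,H]$. There $\|\nabla U\|$ is bounded below. By \eqref{eq:action} and \eqref{eq:ldup}, we can fix $H>M+1$ so that each step is killed with conditional probability at most $e^{-(D+\eta)/T}$. We apply Step~1 with this $H$, this $r$, and $a_0=D+\eta+1+\max V_{ii'}$. This determines $\delta_0$.

Put $q_{ii'}=e^{-V_{ii'}/T}$ and $\Lambda=e^{4\e/T}$. On $\{\iota_j=i\}$ and for $i'\ne i$,
\begin{equation}\label{eq:trans}
\Lambda^{-1}q_{ii'}\le\P(\iota_{j+1}=i'\,|\,\calF_{\sigma_j})\le\Lambda q_{ii'}.
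\end{equation}
For the lower bound, apply \eqref{eq:ldlow} to a path that reaches $\calK_{i'}$ by time $M$ and then rests. For the upper bound, note that on $\{\iota_{j+1}=i'\}$ every path from $y_{\sigma_j}$ within distance $r$ of $y$ has action at least $V_{ii'}-2\e$, and apply \eqref{eq:ldup}.

\emph{Step 4: a Lyapunov function.} The continuous-time chain with rates $q_{ii'}$ is reversible for the weights $\mu_i=e^{-E_i/T}$. Let $\phi_i$ be its mean hitting time of $G$ from $i$. Then $\phi=0$ on $G$ and
\begin{equation}\label{eq:poisson}
\sum_{i'}q_{ii'}(\phi_{i'}-\phi_i)=-1,\qquad i\notin G.
\end{equation}
Multiply by $\mu_i$ and sum over $i\notin G$. Reversibility gives
\begin{equation}\label{eq:kac}
\sum_{i\in G}\sum_{i'}q_{ii'}\phi_{i'}=\sum_{i\notin G}\mu_i\le me^{-\eta/T}.
\end{equation}
From any initial state, the mean time spent at $i$ before hitting $G$ is at most $\mu_i$ times the effective resistance between $i$ and $G$, for the conductances $\mu_iq_{ii'}$ \cite[Ch.~2]{lyons}. That resistance is at most the resistance of the sequence in \eqref{eq:chain} with its loops removed. Hence $\max\phi\le m^2e^{(d^*+\e)/T}$.

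Relabel the states so that $0=\phi_1\le\dots\le\phi_m$, and define
$$
\psi_i=\sum_{l=2}^i\Lambda^{2(m-l)+1}(\phi_l-\phi_{l-1}),\qquad\psi_\dagger=0.
$$
Then $0\le\psi_i\le\Lambda^{2m}\phi_i$. For $i'>i$ we have $0\le\psi_{i'}-\psi_i\le\Lambda^{2(m-i)-1}(\phi_{i'}-\phi_i)$. For $i'<i$ we have $\psi_{i'}-\psi_i\le\Lambda^{2(m-i)+1}(\phi_{i'}-\phi_i)\le0$. Therefore \eqref{eq:trans} and \eqref{eq:poisson} give, on $\{\iota_j=i\}$ with $i\notin G$,
$$
\E(\psi_{\iota_{j+1}}-\psi_i\,|\,\calF_{\sigma_j})\le\Lambda^{2(m-i)}\sum_{i'}q_{ii'}(\phi_{i'}-\phi_i)\le-1.
$$
Let $\tau_j$ be the number of consecutive states $\iota_j,\iota_{j+1},\dots$ that lie outside $G\cup\{\dagger\}$. Optional stopping gives
\begin{equation}\label{eq:tau}
\E(\tau_j|\calF_{\sigma_j})\le\psi_{\iota_j}\le m^2e^{(d^*+(8m+1)\e)/T}.
\end{equation}
Combining the first inequality with \eqref{eq:trans} and \eqref{eq:kac}, we obtain
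\begin{equation}\label{eq:exc}
\E(\tau_{j+1}|\calF_{\sigma_j})\le m\Lambda^{2m+1}e^{-\eta/T}\quad\text{on }\{\iota_j\in G\}.
\end{equation}

\emph{Step 5: the law at iteration $t$.} The chain is killed within its first $L+2$ steps with probability $O(e^{-\eta/T})$. Otherwise, let $J$ be the last index with $\sigma_J\le t$. If $U(y_t)\ge\eta$, one of three cases occurs.

In the first case, $\iota_J\in G$. Then $y$ passes from $\{U\le\e\}$ to $\{U\ge\eta\}$ within time $H$ of some $\sigma_j$ that precedes $t$ by at most $H$. Every path from $y_{\sigma_j}$ within distance $r$ of $y$ then has action at least $\eta-2\e$. There are at most $H+1$ such stopping times. By \eqref{eq:ldup}, this case has probability at most $(H+1)\Lambda e^{-\eta/T}$.

In the second case, none of $\iota_0,\dots,\iota_J$ lies in $G$. Then $\tau_0\ge L/H-1$. Take $\e$ so small that $d^*+(8m+3)\e<D$. By \eqref{eq:tau} and repeated use of Markov's inequality, this case has probability at most $2^{-e^{\e/T}}$.

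In the third case, the last index $j\le J$ with $\iota_j\in G$ is smaller than $J$. Suppose that the time from $\sigma_j$ to $t$ lies in $[l,l+1)$, where $l$ is an integer. Then
$$
\tau_{j+1}\ge\max(1,\,l/H-1)\ge(l+1)/(3H).
$$
Since $M\ge1$, each $l$ corresponds to at most one of the stopping times $\sigma_j$. By \eqref{eq:exc} and Markov's inequality, this case has probability at most
$$
\sum_{0\le l\le L}\frac{3H}{l+1}\,m\Lambda^{2m+1}e^{-\eta/T}=O(1/T)\,\Lambda^{2m+1}e^{-\eta/T}.
$$
The lemma follows if also $(8m+4)\e<\eta-\eta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Choose $\eta'<\eta_1<\eta_2<\eta$. Take $R$ from Lemma~\ref{l:consensus} with $a=\eta$, and take $\delta_0$ from Lemma~\ref{l:robust} with the pair $(\eta_1,\eta_2)$. Choose $\delta<\min(1,\eta/4)$ so that $2K\sqrt N\delta\le\delta_0$, and so that $|U(x)-U(y)|\le\eta-\eta_2$ whenever $\|y\|\le R$ and $\|x-y\|\le2\delta$. Lemma~\ref{l:consensus} now provides $\ell$.

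Let $\tilde y$ solve \eqref{eq:y} on $[t',t]$ with initial value $y_{t'}1_{\{\|y_{t'}\|\le R\}}$ and bias $\rho_k1_{\{\|\rho_k\|\le\delta_0\}}$. Lemma~\ref{l:robust} gives $\P(U(\tilde y_t)\ge\eta_2)\le e^{-\eta_1/T}$. When the conclusion of Lemma~\ref{l:consensus} holds, we have $\tilde y=y$, the agents are within $4\delta$ of each other, and $U(\vx_n(t))\le U(\tilde y_t)+\eta-\eta_2$. Adding the exceptional probabilities proves the theorem.
\end{proof}

\subsection{The Effect of a Single Outage}\label{sec:converse}
We first show that a quadratic problem detects every outage. Let $\mu>0$ and let
\begin{equation}\label{eq:testmu}
\vp_{j+1}=W_j\vp_j-\mu\alpha_j(\vp_j-\btheta).
\end{equation}
Let $[k,k')$ be an outage across the cut $A$. We may assume that $1\in A$, so that $\ones_A^\top\btheta\ge1/N$. We have $|\ones_A^\top(W_j-I)\vp_j|\le2f_j(A)\|\vp_j\|_\infty$. Multiplying \eqref{eq:testmu} by $\ones_A^\top$ and summing therefore gives
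\begin{equation}\label{eq:detect}
\sum_{k\le j<k'}\alpha_j\ones_A^\top\vp_j\ge\frac{s_{k'}-s_k}N-\frac{2N+2}\mu\max_{k\le j\le k'}\|\vp_j\|_\infty.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
It suffices to treat $d=2$, since further coordinates can be given a common quadratic potential. We write $x=(q,z)$. The coordinate $q$ will detect the outage and push $z$ into a well that is not the global one.

\emph{Step 1: the objectives.} Choose positive numbers with $D<D_1<r_1^2/2<r_0^2/2<D'$. For small $\e>0$, let $b_0$ be smooth and nonincreasing, equal to $3r_0$ on $(-\infty,-r_0-\e]$ and to $0$ on $[-r_0,\infty)$. Choose it so that $z+b_0(z)$ has exactly one zero in $[-r_0-\e,-r_0]$. Define $u_0$ by $u_0'(z)=z+b_0(z)$ and $u_0(-3r_0)=0$. This function has a global minimum at $-3r_0$, a local maximum near $-r_0$, and a nonglobal local minimum at $0$. The depth of the last is $r_0^2/2+O(\e)$, which lies in $(D,D')$.

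Let $\kappa=\sqrt{20(1+D_1)}$ and $\varrho=\varrho(N,\omega/2)$. Choose an integer $n_0$, and then $\lambda>0$, so that
\begin{equation}\label{eq:const}
\varrho^{n_0}\le\frac1{2N},\qquad
\max\Big(4\kappa\varrho^{n_0},\ \frac{2\kappa\sqrt{\lambda\ell}}{1-\varrho}\Big)\le\frac{r_0-r_1}{3\sqrt N},\qquad
2\lambda\ell(n_0+1)\le\frac12.
\end{equation}
Put $u(z)=u_0(\sqrt{N\lambda}\,z)/N$ and $r=r_0/\sqrt{N\lambda}$. Then $u'(z)=\lambda z+b(z)$, where $0\le b\le3\lambda r$ and $b=0$ on $[-r,\infty)$. Set
$$
C_G=\frac{4\kappa}{\sqrt\lambda},\qquad Y=4N(3r+C_G),\qquad F_0=\frac{8N^2Y}\ell,\qquad\mu=\frac{16N(N+1)}\ell.
$$
Let $F\ge0$ be smooth and nonincreasing, with $F'$ compactly supported and $F'=-F_0$ on $[-2Y,2Y]$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/(2N^2),\infty)$. For a large constant $g$, define
$$
U_n(q,z)=\frac\mu2q^2-\mu g\theta_nq+u(z)+\chi(q/g)F(z).
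$$
Each $\nabla U_n$ is a bounded Lipschitz perturbation of $(\mu q,\lambda z)$, so $U_n$ is dissipative.

Since $\sum\theta_n=0$, the derivative $\partial_qU$ has the sign of $q$. Also $U(0,z)=u_0(\sqrt{N\lambda}\,z)$. Hence $U$ has three critical points, $d^*\in(D,D')$ and $\Delta=u_0(0)$. Moreover, $U\ge\Delta$ on $\{z\ge-r\}$. It therefore suffices to show that $\max_nz_n(t)\ge-r$ on $O_t(\ell,D)$, outside an event of vanishing probability.

\emph{Step 2: the noise.} Let $\vq_j,\vz_j\in\R^N$ collect the coordinates of the agents. All auxiliary processes start at $t_{D_1}$, and the blocks are the $\ell$-blocks of the $D_1$-window. Put $M_j=W_j-\lambda\alpha_jI$. Then $M_j/(1-\lambda\alpha_j)$ is doubly stochastic, has diagonal entries at least $\omega/2$, and has flows at least $f_j(A)$. Decompose $\vz_j=\vP_j-\vH_j+\vG_j$, where, with operations taken entrywise,
\begin{align*}
\vP_{j+1}&=M_j\vP_j+\alpha_j\chi(\vq_j/g)\,|F'(\vz_j)|,\\
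\vH_{j+1}&=M_j\vH_j+\alpha_jb(\vz_j),\\
\vG_{j+1}&=M_j\vG_j+\gamma_j\vw^z_j.
\end{align*}
Here $\vw^z_j$ is the noise in the $z$-coordinates, and $\vP$ and $\vH$ start from $0$. Then $\vP_j\ge0$ and $0\le\vH_j\le3r$.

By Lemma~\ref{l:growth}, with probability tending to one, the initial state at $t_{D_1}$ contributes $o(1)$ to $\vG_j$ on the $D$-window. The same holds for the linear part of the recursion for $\vq_j$. We claim that the following hold on the $D$-window with probability tending to one.
\begin{itemize}
\item[(E1)] $\|\vG_j\|\le C_G$, and the noise added to $\vG$ since the start of the current block has norm at most $\kappa\sqrt\ell$.
\item[(E2)] At all endpoints of blocks, the average entry of $\vG_j$ is at least $-r_1/\sqrt{N\lambda}-o(1)$.
\item[(E3)] $\|\vq_j/g-\vp_j\|_\infty\le1/(8N^2)$, where $\vp$ solves \eqref{eq:testmu} from $0$.
\end{itemize}
Lemma~\ref{l:noise} gives (E1). For (E2), the noise part of the average is a centered Gaussian variable that does not depend on the network. Its variance satisfies $v_{j+1}=(1-\lambda\alpha_j)^2v_j+2\alpha_jT_j/N$, so it is at most $(1+o(1))T/(N\lambda)$. Each endpoint thus violates (E2) with probability at most $e^{-(r_1^2/2-o(1))/T}$, and there are $O(e^{D_1/T})$ endpoints. For (E3), subtract the two recursions and use Lemma~\ref{l:noise}(ii) with $\mu$ in place of $\lambda$. This gives
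$$
\|\vq_j/g-\vp_j\|_\infty\le\frac{\|\chi'\|_\infty\|F\|_\infty}{\mu g^2}+\frac{3\kappa}{g\sqrt\mu}+o(1),
$$
and we fix $g$ large enough. From now on we argue pathwise, assuming (E1)--(E3) and $O_t(\ell,D)$.

\emph{Step 3: the last outage gives a push.} Among the $\ell$-outages $[k,k')$ in the $D$-window, take the one with the largest $k$, and then the smallest $k'$. Its length $\ell'$ lies in $[\ell,2\ell]$. Since $\|\vp_j\|_\infty\le1$, inequality \eqref{eq:detect} gives $\sum\alpha_j\ones_A^\top\vp_j\ge7\ell'/(8N)$.

Steps at which every entry of $\vp_j$ is below $5/(8N^2)$ contribute at most $5\ell'/(8N)$ to this sum. As $\ones_A^\top\vp_j\le N$, the other steps have total length at least $\ell/(4N^2)$. By (E3), at each of them some agent has $\chi(q_n/g)=1$.

We claim that $\ones^\top\vP_{k_1}\ge Y$ for some $k_1\in[k,k']$. Otherwise $\|\vz_j\|_\infty\le Y+3r+C_G\le2Y$ on $[k,k']$, so that $|F'|=F_0$ at all agents. Then
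$$
\ones^\top\vP_{k'}\ge(1-2\lambda\ell)\frac{F_0\ell}{4N^2}\ge Y,
$$
a contradiction.

\emph{Step 4: the push is not undone.} Consider the complete blocks that start strictly after $k_1$. By the choice of $k$, none of them is an outage.

Suppose there are fewer than $n_0$ of them. Then $s_t-s_{k_1}\le2\ell(n_0+1)$, so $\ones^\top\vP_t\ge Y/2$ by \eqref{eq:const}. Hence $\max_nz_n(t)\ge Y/(2N)-3r-C_G\ge0$, as required.

Otherwise, let $k_2$ be the right endpoint of the $n_0$-th such block. By Lemma~\ref{l:mix}, the product of the matrices $M_j/(1-\lambda\alpha_j)$ over these $n_0$ blocks has all entries at least $1/N-\varrho^{n_0}\ge1/(2N)$. Thus, entrywise,
$$
\vP_{k_2}\ge Y/(4N)\ge3r\ge\vH_{k_2}.
$$
Lemma~\ref{l:mix} and (E1) also give $\|\Pi\vG_j\|\le\varrho^{n_0}C_G+\kappa\sqrt\ell/(1-\varrho)$ at $k_2$ and at the right endpoint of every later complete block. The matrices $M_j$ are nonnegative with row sums at most one. So (E1), (E2) and \eqref{eq:const} show that, entrywise and for all $j\in[k_2,t]$,
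$$
\vG_j\ge-\frac{r_1}{\sqrt{N\lambda}}-\varrho^{n_0}C_G-\frac{2\kappa\sqrt\ell}{1-\varrho}-o(1)\ge-r.
$$
If $\vP_j\ge\vH_j$ for such a $j$, then $\vz_j\ge-r$. Hence $b(\vz_j)=0$ and $\vP_{j+1}\ge\vH_{j+1}$. By induction, $\vz_t\ge-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $U$ is coercive and $\sum\alpha_k^2<\infty$, Theorem~\ref{thm:suff} shows that (b) implies (a). Conversely, assume (a), and fix $\ell>0$ and $D\in(0,c)$. For the objectives of Theorem~\ref{thm:nec} with $D'=c$ we have $\P(\max_nU(\vx_n(t))<\Delta)\to1$. Hence $\P(O_t(\ell,D))\to0$, which is (b).

Assume (b) and choose $D<D_1<c$. The sequence \eqref{eq:test} is bounded and orthogonal to $\ones$. By Lemma~\ref{l:mix}, a complete $\ell$-block that is not an outage takes $\|\vp\|$ to at most $\varrho\|\vp\|+C\ell$. Within a block the norm grows by at most $C\ell$. Outside $O_t(\ell,D_1)$ we therefore have $\|\vp_k\|\le C\ell$ on the $D$-window for large $t$, with $C$ independent of $\ell$. This proves (c).

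Finally, on $O_t(\ell,D)$ there is an outage with length in $[\ell,2\ell]$. Inequality \eqref{eq:detect} with $\mu=1$ then gives
$$
\ell/N\le(2N+2+2N\ell)\max_{t_D\le k\le t}\|\vp_k\|.
$$
Thus (c) implies (b).
\end{proof}

\end{document}
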